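# From Noise-Free to Noise-Tolerant Learning in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a black-box method which makes learning algorithms for convex function classes tolerant to random noise. Let $A$ be any polynomial-time algorithm that learns such a class from noise-free data, either on-line or under all distributions. It is converted into a polynomial-time batch algorithm $A^{nt}$ which tolerates Gaussian noise of any polynomial variance. $A^{nt}$ succeeds on average over every prior that it can sample. Given advice that depends on the instance distribution, it succeeds for every target. If the class has a transitive group of symmetries, $A$ has to work only for the uniform distribution. The idea is to let functions from the class itself play the role of noise.

We then turn to hardness. Noise-free learning of functions with bounded spectral norm, under the uniform distribution, is shown to be polynomially equivalent to learning parity with noise. Under a standard lattice assumption, networks with one hidden layer are hard to learn even from labels with any prescribed polynomial number of correct digits. Two counterexamples show that the conditions attached to the conversion cannot be dropped.

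## 1 Introduction

Let $H$ be a class of functions from $X\subseteq\{0,1\}^n$ to $[-1,1]$. We assume that its members have names of polynomial length and rational values which are computable in polynomial time. Let $F$ be the convex hull of $H$. Instances are drawn independently from a distribution $P$, and $P_R$ denotes $P$ conditioned on $R\subseteq X$. Each occurrence of $\xi$ stands for a fresh standard normal variable. We compare two learning problems.

**Noise-Free Case** Given an accuracy $\gamma$, an algorithm $A$ chooses a sample size $m$ and a precision $p$. It receives $x_1,\dots,x_m$ and the first $m-1$ values of a target $f\in F$. Each value is given as a multiple of $2^{-p}$ with error at most $2^{-p}$. We say that $A$ *predicts $F$ under $P$ with probability $c$* if, for every target and every such rounding, its output is within $\gamma$ of $f(x_m)$ with probability at least $c$. It *learns $F$ under $P$* if it does so with $c=7/8$ in time polynomial in $n$ and $1/\gamma$. It is *distribution-free* if it learns $F$ under all $P$.

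**Noise-Tolerant Case** The labels are $f(x)+\sigma_0\xi$ for a given $\sigma_0$. In time polynomial in $n,\sigma_0,1/\epsilon$, the algorithm $A^{nt}$ must output an efficiently evaluable $h:X\to[-1,1]$ such that
$$E\,(h(x)-f(x))^2\le\epsilon .$$
The expectation covers $x\sim P$ and all other random choices. We say that $A^{nt}$ *learns $H$ on average* if this holds whenever $f$ is drawn from a prior $\mu$ on $H$ from which $A^{nt}$ can draw independent names. It *learns $F$ with advice* if this holds for every $f\in F$, provided it is given a string of polynomial length. The string may depend on $P$ and the parameters, but not on $f$.

An efficient on-line algorithm which errs by more than $\gamma$ in only polynomially many trials becomes a distribution-free algorithm when it is stopped at a random trial. The precision $p$ merely reflects that a Turing machine reads finitely many digits. The appendix covers algorithms that insist on exact real labels.

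Without convexity, the two problems can be far apart. A single exact label may encode the whole target [2]. Parities are learned by Gaussian elimination but appear to be hard with noise [3]. Periodic neurons are learned by lattice reduction but are hard with polynomially small noise under lattice assumptions [17].

The general conversions known to us do not settle the convex case. That of Kearns [10] requires $A$ to be a statistical query algorithm. That of Hopkins, Kane, Lovett and Mahajan [9] treats $A$ as a black box but takes exponential time in general.

Klasner and Simon [11] gave an efficient black-box conversion for classes which are closed under addition and contain the linear functions. They add one coordinate per trial and make the noise a part of the target. This even handles adversarial misfit. However, noise of constant variance on $m$ examples has length about $\sqrt m$, so the norm of the new target grows with the sample. If the loss bound of $A$ is an arbitrary polynomial in this norm, no guarantee remains. We ask whether closure under addition, in its bounded form of convexity, suffices for converting an arbitrary efficient algorithm.

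The rest of the paper has four parts. Section 2 shows how functions that cannot be learned from noisy data generate noise. Section 3 derives the conversion from this. Its main results are Corollaries 3.2 and 3.3. The latter says that, for a convex class with transitive symmetry, polynomial-size circuits can learn with noise if and only if they can learn without noise. Section 4 applies the method to parities and neural networks, and Section 5 presents the counterexamples.

Our aim is to locate the border of polynomial time. The polynomials obtained are large, and we make no claim about adversarial noise.

## 2 Virtual Generation of Noise

In this section we turn $A$ into a test which tells true noisy labels from simulated ones. The construction rests on three observations.

- If a function cannot be predicted from noisy examples, then its own values look like additional noise. A sum of many such functions therefore turns a little noise into twice as much apparent noise.
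- The doubling can be repeated with geometrically growing weights. Since $F$ is convex, the weighted sum is a legal target. The initial noise can be placed below the last digit that $A$ reads.
- In the end, noise-free labels look noisy at a scale larger than $\gamma$. But $A$ predicts them within $\gamma$, so it must detect one of the steps.

The last step is a hybrid argument [21], and the doubling uses Nummelin's splitting technique [16]. Replacing true noise by deterministic or pseudorandom noise is a known theme for particular cryptographic problems [1, 6]. Those constructions use algebraic structure, whereas we can only add functions.

Let $u\ge n$ be an integer which exceeds a suitable constant, depending only on the polynomial that bounds the time of $A$. We set
$$\sigma=u^2,\qquad B=u^2,\qquad K=16u^6,\qquad \gamma=u^{-7}. \tag{1}$$
Let $m$ and $p$ be the sample size and precision of $A$ for this $\gamma$. Both are polynomial in $u$, and we may assume $2^{-p}\le\gamma$. On illegal inputs, $A$ is stopped at its time bound. For an integer $M$, let $\Gamma$ be the set of multiples of $1/M$ in $[-1,1]$. Distances between distributions are total variation distances.

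**Lemma 2.1** *Let $z_1,\dots,z_{BK}$ be independent $\Gamma$-valued variables with given distributions, divided into $B$ blocks of size $K$. Assume that the variances in each block sum to at least $4u^5$. Then one can sample, in time polynomial in $u$ and $M$, a variable $Z$ such that $\sum_l z_l+\sigma\xi$ and $Z+2\sigma\xi$ have distance at most $3e^{-u/200}$.*

**Proof** Since $\sigma^2=Bu^2$, the first variable is distributed as $Y_1+\dots+Y_B$, where $Y_b$ is the sum of block $b$ plus $u\xi$.

Let $c_b$ and $V$ be the mean and variance of the sum of block $b$. Thus $4u^5\le V\le 16u^6$. By the Berry–Esseen theorem, the distribution function of this sum is within $2/\sqrt V$ of that of $N(c_b,V)$.

Let $|y-c_b|\le\sqrt V$. The interval $[y-u,y+u]$ lies within $2\sqrt V$ of $c_b$, where the density of $N(c_b,V)$ is at least $1/(20\sqrt V)$. Hence the block sum falls into this interval with probability at least $(u/10-4)/\sqrt V\ge u/(20\sqrt V)$. The density of $u\xi$ is at least $1/(5u)$ on $[-u,u]$. The density $r_b$ of $Y_b$ therefore satisfies
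$$r_b(y)\ge\frac1{100\sqrt V}\ge\frac1{400u^3}\qquad\text{for }|y-c_b|\le\sqrt V .$$

Let $\psi_b$ be the density of $c_b+2\sigma\xi$ conditioned on $|\xi|\le\sqrt u$. It vanishes outside the range above and is at most $1/(2u^2)$. Thus $\psi_b\le 200u\,r_b$ everywhere.

Now draw all $Y_b$, and mark block $b$ with probability $\psi_b(Y_b)/(200u\,r_b(Y_b))$. This is efficient because $r_b$ is a mixture of at most $2KM+1$ normal densities, whose weights are found by convolution. The blocks are marked independently, each with probability $1/(200u)$. Given the marks, the $Y_b$ are independent, and the marked ones have density $\psi_b$.

Let $Z$ be the sum of the $Y_b$, with the first marked one replaced by $c_b$. Put $Z=0$ if no block is marked, which happens with probability at most $e^{-u/200}$. Otherwise $\sum_bY_b$ is $Z$ plus an independent truncated copy of $2\sigma\xi$. Removing the truncation costs distance at most $2e^{-u/2}$. •

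A *forecast* $q$ assigns to each instance $x$ a distribution $q_x$ on $\Gamma$, with mean $\bar q_x$ and variance $\mathrm{var}(q_x)$. Consider a pair $(g,q)$ with $g\in H$, and an instance distribution $Q$. A *true example* is $(x,g(x)+\sigma\xi)$ with $x\sim Q$. A *simulated example* is $(x,z+\sigma\xi)$ with $x\sim Q$ and $z\sim q_x$. Let
$$S=p+1,\qquad k=SBK .$$

**Theorem 2.2** *Let $\Pi$ be a distribution on pairs $(g,q)$. Assume that $A$ predicts $F$ under $Q$ with probability $3/4$, and that $E_\Pi\,\mathrm{var}(q_x)\ge1/u$ for all $x$ in the support of $Q$. From $k$ independent draws from $\Pi$, one can build a randomized test $T^*$ such that, for a further independent draw,*
$$\Pr[T^*\text{ accepts } m\text{ true examples}]-\Pr[T^*\text{ accepts } m\text{ simulated examples}]\ \ge\ \frac1{2k}. \tag{2}$$
*The probabilities include the construction of $T^*$. The test evaluates the $k$ pairs only at the instances that it receives, and otherwise takes polynomial time.*

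**Proof** Let $T$ be the following test. It rounds all $m$ labels to the nearest multiple of $2^{-p}$, runs $A$, and accepts if the prediction is within $2\gamma$ of the last rounded label.

Draw $(g_1,q_1),\dots,(g_k,q_k)$ from $\Pi$. Divide them in this order into $S$ stages, each consisting of $B$ blocks of size $K$. Let $i(j)$ be the stage of index $j$, and put
$$\alpha_i=\frac{2^{i-1}}{(2^S-1)BK}\qquad(1\le i\le S+1).$$
The weights $\alpha_{i(j)}$ sum to $1$, so $f=\sum_j\alpha_{i(j)}g_j$ belongs to $F$.

At an instance $x$, let $z_l(x)$ be a draw from the forecast $q_l$. Let $Z_i(x)$ be the variable of Lemma 2.1 for the forecasts of stage $i$, or $0$ if the assumption of the lemma fails. Define the random offset
$$O_j(x)=\sum_{i<i(j)}\alpha_iZ_i(x)+\alpha_{i(j)}\sum_{l<j,\ i(l)=i(j)}z_l(x)+\sum_{l>j}\alpha_{i(l)}g_l(x).$$
The test $T_j$ replaces each example $(x,y)$ by $(x,\,O_j(x)+\alpha_{i(j)}y)$, with fresh randomness for each example, and then applies $T$. We let $T^*=T_j$ for a uniformly random $j$.

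Let $a_j$ and $b_j$ be the probabilities that $T_j$ accepts true and simulated examples, respectively, of the pair $(g_j,q_j)$. The test $T_j$ does not involve this pair, so the pair can serve as the further independent draw. It remains to show that $\sum_j(a_j-b_j)\ge1/2$.

In the experiment for $a_1$, the test $T$ sees the labels $f(x)+\alpha_1\sigma\xi$. We have $\alpha_1\sigma\le2^{-p}/(16u^6)$. Except with exponentially small probability, all rounded labels are therefore within $2^{-p}$ of the values of $f$. Since $f$ is independent of the instances, $a_1\ge7/10$.

Define $a_{k+1}$ as the probability that $T$ accepts the labels $\sum_{i\le S}\alpha_iZ_i(x)+\alpha_{S+1}\sigma\xi$. The last label contains independent normal noise of standard deviation at least $1/(16u^6)$. Acceptance confines this label to an interval of length $6\gamma$ around the prediction. Hence $a_{k+1}\le40/u\le1/10$.

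If $j$ and $j+1$ belong to the same stage, the experiments for $b_j$ and $a_{j+1}$ are identical. If $j$ ends stage $i$, they differ only in one summand of each label. This summand is
$$\alpha_i\Big(\sum_{i(l)=i}z_l(x)+\sigma\xi\Big)\quad\text{for }b_j,\qquad \alpha_i\big(Z_i(x)+2\sigma\xi\big)\quad\text{for }a_{j+1}.$$
At a fixed instance, the variances in a block are independent numbers in $[0,1]$ whose sum has expectation at least $K/u=16u^5$. By the Chernoff bound, the sum is below $4u^5$ with probability at most $e^{-2u^5}$. Conditioning on the pairs and instances and applying Lemma 2.1 to each label, we obtain
$$|b_j-a_{j+1}|\le m\big(3e^{-u/200}+Be^{-2u^5}\big).$$
These $S$ errors add up to at most $1/10$. Thus $\sum_j(a_j-b_j)\ge a_1-a_{k+1}-1/10\ge1/2$. •

## 3 Conversion to Noise-Tolerant Algorithms

We now build $A^{nt}$ from two tools.

- Theorem 2.2 supplies a test against any procedure whose forecasts still have large variance.
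- A multiplicative update improves a forecast whenever some test tells it from the truth. This is the method of [18, 20, 7]. For other passages from tests to learners, see [19, 12].

The two tools depend on each other. Our tests contain many forecasts, and the forecasts are trained with earlier tests. Naive substitution would lead to exponential size. We avoid this because all nested evaluations take place at the same instance and can be shared.

Fix $\epsilon,\theta,\beta,\delta\in(0,1)$. Choose $u$ so that also $u\ge1/\epsilon$ and $u^2\ge\sigma_0$. By adding noise, we may assume $\sigma_0=\sigma$. Let
$$M=\Big\lceil\max\Big\{\frac{8km}{\theta},\frac{64}{\beta\epsilon}\Big\}\Big\rceil,\qquad I=\Big\lceil\frac{4M^2\ln(2M+1)}{\delta}\Big\rceil .$$

An *instruction* acts on a forecast $q$ and may use fresh noisy examples of a function $g$. It produces a score $\phi(x,z)\in[0,1]$. Then $q_x(z)$ is multiplied by $1+\phi(x,z)/M$, and $q_x$ is normalized again. There are two kinds of instructions.

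A *calibration instruction* is given by a set $C\subseteq X$. Its score is $\phi(x,z)=1_C(x)(z-\bar q_x)^2/4$.

A *test instruction* is given by a set $R\subseteq X$ and a test $T^*$. Its score is produced as follows.

1. Draw $\lceil2m/\theta\rceil$ noisy examples of $g$ under $P$ and keep the first $m-1$ whose instances lie in $R$. If there are fewer, put $\phi=0$ and skip the remaining steps.
2. Choose $t$ uniformly from $\{1,\dots,m\}$ and place the examples in the positions other than $t$. In the positions after $t$, replace the labels by simulated ones from $q$.
3. Draw and fix a value of $\xi$ and the random seed of $T^*$. Put $\phi(x,z)=1$ if $x\in R$ and $T^*$ accepts when $(x,z+\sigma\xi)$ is placed in position $t$. Otherwise put $\phi(x,z)=0$.

A list $L$ of instructions is a learning algorithm for noisy data. It starts from the uniform forecast, executes its instructions, and outputs $h(x)=\bar q_x$. Let $\Pi_L$ be the distribution of $(g,q)$ when $g\sim\mu$ and $q$ is the result of $L$ on $g$. We can draw from $\Pi_L$ using only $\mu$ and unlabeled instances, because we can label the instances ourselves. Put
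$$e(x)=E_{\Pi_L}(g(x)-\bar q_x)^2,\qquad v(x)=E_{\Pi_L}\mathrm{var}(q_x).$$

**The Conversion Algorithm** for an algorithm $A$, a prior $\mu$ and a distribution $P$.

**data structures** A list $L$ of instructions.

**Initialization** $L$ is empty.

**Main Loop** The following round is repeated at most $I$ times.

1. Draw a panel of pairs from $\Pi_L$, and let $\hat e,\hat v$ be the empirical versions of $e,v$. Put
$$R=\{x:\hat v(x)\ge2\epsilon\},\quad C=\{x\notin R:\hat e(x)>5\epsilon\},\quad G=X\setminus(R\cup C).$$
2. Estimate $P(R)$ and $P(C)$ from fresh instances.
3. If the estimate of $P(R)$ is at least $\theta+\beta/8$, draw $k$ new pairs from $\Pi_L$, build $T^*$ as in Theorem 2.2, and append the test instruction $(R,T^*)$.
4. Otherwise, if the estimate of $P(C)$ is at least $\beta/4$, append the calibration instruction $C$.
5. Otherwise stop and return $L$ and $G$.

The estimates of a round are called *correct* if $\hat e,\hat v$ are within $\epsilon$ of $e,v$ on all of $X$, and both probabilities are estimated within $\beta/8$. By Hoeffding's inequality and $|X|\le2^n$, samples of polynomial size make them correct with probability at least $1-\delta/(2I)$.

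**Theorem 3.1** *Assume that $A$ predicts $F$ under $P_R$ with probability $3/4$ whenever $P(R)\ge\theta$. The conversion algorithm runs in time polynomial in $u,1/\theta,1/\beta,1/\delta$. With probability at least $1-\delta$, it returns $L$ and $G$ such that*
$$P(G)\ge1-\theta-\beta\qquad\text{and}\qquad e(x)\le6\epsilon\ \text{ for all }x\in G. \tag{3}$$
*The algorithm $L$ uses at most $I\lceil2m/\theta\rceil$ noisy examples. Running $L$, evaluating its hypothesis and deciding membership in $G$ take polynomial time.*

**Proof** Suppose that the algorithm stops in a round with correct estimates. Then $P(R)<\theta+\beta/4$ and $P(C)<3\beta/8$, and (3) follows. We have to show that this happens with probability at least $1-\delta$.

Let $[y]$ be a point of $\Gamma$ nearest to $y$. We use the potential
$$\Phi(L)=E_{(g,q)\sim\Pi_L}\,E_{x\sim P}\big[-\ln q_x([g(x)])\big].$$
It is nonnegative and initially equal to $\ln(2M+1)$. Write $\phi(x,q_x)$ for the mean of $\phi(x,z)$ over $z\sim q_x$. We claim that an instruction appended in a round with correct estimates satisfies
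$$E\big[\phi(x,g(x))-\phi(x,q_x)\big]\ge 2/M. \tag{4}$$
Here we condition on everything up to step 2 of the round. The expectation is over the construction and execution of the instruction, over $(g,q)\sim\Pi_L$, and over $x\sim P$.

For a calibration instruction, the left side is $E_P[1_C(e-v)]/4$. On $C$ we have $e\ge4\epsilon$ and $v\le3\epsilon$. Moreover $P(C)\ge\beta/8$. This gives at least $\beta\epsilon/32\ge2/M$.

For a test instruction we have $P(R)\ge\theta$, and $v\ge\epsilon\ge1/u$ on $R$. Thus Theorem 2.2 applies with $Q=P_R$. By Markov's inequality, the instruction finds $m-1$ examples in $R$ with probability at least $1/2$. This event is independent of $(g,q)$ and $T^*$. Given the event, the examples kept are independent true examples under $P_R$.

Let $c_t$ be the probability that $T^*$ accepts $t$ true examples followed by $m-t$ simulated ones. Given the event, the position $t$, and $x\in R$, the expectation in (4) equals $c_t-c_{t-1}$. By (2), its average over $t$ is at least $1/(2km)$. The left side of (4) is therefore at least $\theta/(4km)\ge2/M$. This proves the claim.

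Replacing $g(x)$ by $[g(x)]$ changes the left side of (4) by at most $1/M$. For calibration, this holds because the score is $1$-Lipschitz in $z$ on $[-1,1]$. For a test, it holds because $g(x)+\sigma\xi$ and $[g(x)]+\sigma\xi$ have distance at most $1/M$. Using $y-y^2/2\le\ln(1+y)\le y$ for $y\ge0$, we find that the expected decrease of $\Phi$ is
$$E\ln\frac{1+\phi(x,[g(x)])/M}{1+\phi(x,q_x)/M}\ \ge\ \frac1{M^2}-\frac1{2M^2}=\frac1{2M^2}.$$

Call a round *regular* if it appends an instruction and all estimates up to and including this round are correct. The regular rounds form an initial segment, so their decreases of $\Phi$ sum to at most $\ln(2M+1)$. Their expected number is thus at most $2M^2\ln(2M+1)$. All $I$ rounds are regular with probability at most $\delta/2$, and some estimate is incorrect with probability at most $\delta/2$. In every other case the algorithm stops with correct estimates.

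It remains to bound the time. Only polynomially many pairs are ever drawn, and each results from at most $I$ instructions. For every execution of a test instruction, we store $t$, $\xi$, the seed, and the $m-1$ other examples with their offsets already added.

Given an instance $x$, we evaluate *all* pairs drawn so far at $x$, in the order of their creation, and keep the results in a table. One update of one forecast needs only its previous value at $x$, the stored data, and the values at $x$ of earlier pairs. These values determine membership in $R$ or $C$ and the offset in position $t$, and they are already in the table. Hence an update costs polynomial time, including at most $2M+1$ calls of $A$. The whole table therefore costs polynomial time, and it is needed at polynomially many instances. Running $L$ on the actual target adds just one more forecast. •

The actual target plays no part in the conversion algorithm. So $A^{nt}$ first computes $L$ and then runs it on the given noisy examples. If the target is drawn from $\mu$, its expected squared error at $x$ is exactly $e(x)$.

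**Corollary 3.2** *Assume that $F$ has a distribution-free noise-free learning algorithm. Then:*

1. *A single noise-tolerant algorithm learns $H$ on average, for all $P$ and all $\mu$.*
2. *For every $P$, the class $F$ can be learned with advice from noisy examples.*

**Proof** Apply Theorem 3.1 with $\theta=\beta=\delta=\epsilon$, and output $0$ if the conversion does not stop. Since squared errors are at most $4$, the expected error is at most $6\epsilon+8\epsilon+4\epsilon$. Rescaling $\epsilon$ gives the first assertion.

For the second assertion, let $H_d$ consist of all averages of $d$ members of $H$. Its convex hull is again $F$, so the first assertion applies to $H_d$. The time is polynomial in $d$, while the number $m'$ of noisy examples does not depend on $d$. We choose $d=\lceil m'/\epsilon^2\rceil$.

Consider the following finite game. One player selects a target in $H_d$. The other selects the tuple of names which $A^{nt}$ receives in place of its draws from the prior. The payoff is the expected error. Against any mixed strategy $\mu$, independent draws from $\mu$ achieve payoff $O(\epsilon)$. By the minimax theorem, some distribution on tuples achieves this against every target. By Hoeffding's inequality, so does the uniform distribution on some list of $O(\epsilon^{-2}\log(2|H_d|))$ tuples. This list is the advice.

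Finally, let $f\in F$. Averaging $d$ random terms of a convex representation of $f$ shows that some $f'\in H_d$ satisfies $E_P(f-f')^2\le1/d$. By Pinsker's inequality, $m'$ examples of $f$ and of $f'$ at noise level $\sigma$ have distance at most $\sqrt{m'/d}\le\epsilon$. The expected error for $f$ is therefore also $O(\epsilon)$. •

We call $H$ *homogeneous* if it is closed under $g\mapsto g\circ\pi$ for all $\pi$ in a transitive group of permutations of $X$. We require three operations to take polynomial time: drawing a uniform $\pi$ subject to $\pi(x_0)=x$, applying $\pi^{\pm1}$ to instances, and computing a name of $g\circ\pi$. The translations of $\{0,1\}^n$ are the basic example of such a group.

**Corollary 3.3** *Let $H$ be homogeneous and let $P$ be uniform. If $F$ can be learned under $P$ without noise, then, under $P$ and from noisy examples, $H$ can be learned on average and $F$ can be learned with advice. If advice is allowed on both sides, noise-free and noise-tolerant learnability of $F$ under $P$ are equivalent.*

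**Proof** Let $\theta=1-1/(8m)$, $\beta=1/(16m)$ and $\delta=\epsilon$. If $P(R)\ge\theta$, then $m$ draws from $P_R$ and from $P$ have distance at most $1/8$. Hence the assumption of Theorem 3.1 holds.

We apply the theorem to the prior $\mu'$ of $g\circ\pi$, where $g\sim\mu$ and $\pi$ is uniform. Since $P(G)\ge1/(16m)$, polynomially many draws find some $x_0\in G$ with probability $1-\epsilon$.

To predict $f(x)$, draw a uniform $\pi$ with $\pi(x_0)=x$, and replace each given example $(x_t,y_t)$ by $(\pi^{-1}(x_t),y_t)$. These are noisy examples of $f\circ\pi$ under $P$. Run $L$ on them and output the value of its hypothesis at $x_0$. For uniform $x$, the permutation $\pi$ is uniform, so $f\circ\pi$ has distribution $\mu'$. Since $(f\circ\pi)(x_0)=f(x)$, the expected error is $e(x_0)\le6\epsilon$. The failure events add $O(\epsilon)$.

The classes $H_d$ are homogeneous as well, so advice is obtained as in Corollary 3.2. Any advice needed by $A$ is passed on to it. Conversely, a noise-free learner can add noise to its labels. •

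## 4 Hardness without Noise

Read backwards, the conversion removes noise from hardness results. We begin with classification noise, where a label $f(x)\in\{\pm1\}$ is flipped with probability $(1-\rho)/2$. It is turned into Gaussian noise by a device of the kind used in [15].

**Lemma 4.1** *Let $u\ge1/\rho$ and $\sigma=u^2$. From a label $y\in\{\pm1\}$ with mean $\rho f(x)$, one can generate a label within distance $e^{-\Omega(u^2)}$ of $f(x)+\sigma\xi$.*

**Proof** Let $r$ be the density of the even mixture of $N(1,\sigma^2)$ and $N(-1,\sigma^2)$. The two components have the densities $r(t)(1\pm\tanh(t/\sigma^2))$. Put $c(t)=\tanh(t/\sigma^2)/\rho$ for $|t|\le\rho\sigma^2$, and $c(t)=0$ otherwise. Draw $t$ from $r$. Output $t$ with probability $(1+yc(t))/2$, and $-t$ otherwise. The output has density $r(t)(1+\rho f(x)c(t))$. This is the desired density for $|t|\le\rho\sigma^2$, and $\rho\sigma^2\ge u\sigma$. •

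Thus the results of Section 3 extend to classification noise for $\pm1$-valued targets.

Let $\chi_s(x)=(-1)^{s'x}$ on $\{0,1\}^n$. *Learning parity with noise* (LPN) is the task of finding $s$ from uniform examples of $\chi_s$ with classification noise. The convex hull of the functions $\pm\chi_s$ is
$$SPEC(n)=\Big\{f:\sum_s|\hat f(s)|\le1\Big\},$$
where the $\hat f(s)$ are the Fourier coefficients. This class is easy to learn with membership queries [13]. For random examples, it is known to be no harder than LPN [8]. We are not aware of an earlier converse.

**Corollary 4.2** *$SPEC(n)$ can be learned without noise under the uniform distribution if and only if LPN can be solved in time polynomial in $n$ and $1/\rho$. No advice is used in either direction.*

**Proof** Assume that $SPEC(n)$ can be learned. The class of the $\pm\chi_s$ is homogeneous under translations. Multiplying the LPN labels by a known random signed parity makes the target uniform in this class. Lemma 4.1 and Corollary 3.3 then give a hypothesis with expected error at most $1/(10(n+1))$.

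For a random $x$, the sign of this hypothesis is correct at $x$ and at all its $n$ neighbours with probability at least $9/10$. These signs determine $s$. An unknown $\rho$ can be guessed on an inverse polynomial grid, and the candidates can be checked on fresh examples.

For the converse we use the following result of [8]. If LPN can be solved in the stated time, then all Fourier coefficients of size at least $\epsilon$ of any $f:\{0,1\}^n\to[-1,1]$ can be found in time polynomial in $n$ and $1/\epsilon$. The input consists of uniform examples with $\pm1$-labels of mean $f(x)$, which we can generate. For $f\in SPEC(n)$, the squares of the remaining coefficients sum to at most $\epsilon$. Estimating the large coefficients, with $\epsilon$ a small multiple of $\gamma^2$, gives the required predictor. •

Our second application uses Theorem 2.2 directly. In the *continuous LWE* problem, $x$ is standard normal in $\Re^n$ and $w$ is a hidden random unit vector. The task is to tell examples $(x,\ \sqrt n\,w'x+\nu\xi \bmod 1)$ from examples with independent uniform labels. For every inverse polynomial $\nu$, an efficient solution with inverse polynomial advantage gives an efficient quantum algorithm for the gap shortest vector problem with a polynomial factor [4].

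Assuming that continuous LWE is hard for all such $\nu$, networks with one hidden layer are hard to learn with polynomially small noise [14]. Noise-free hardness is known for two hidden layers [5].

**Corollary 4.3** *Assume that continuous LWE is hard for all inverse polynomial $\nu$, and let $p(n)\ge n$ be a polynomial. Then there is a polynomial $k'(n)$ for which the following holds. No polynomial-time algorithm with label precision $p(n)$ predicts, within $n^{-7}$ and with probability $3/4$ under the standard normal distribution, all ReLU networks with one hidden layer whose size and weights are at most $k'(n)$.*

**Proof** The proof of Theorem 2.2 does not need a finite domain, and it uses the guarantee of $A$ only for convex combinations of $k$ functions. Take $u=n$.

Let $\Lambda$ be the triangle wave with period $1$ and range $[-1,1]$. Put $g_w(x)=\Lambda(\sqrt n\,w'x)$ for $|w'x|\le n$, and continue it by constants on both sides. This is a network with $O(n^{3/2})$ units and polynomial weights. Since $k=16n^8(p+1)$, the combinations of $k$ such networks obey a polynomial bound $k'$.

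Pair $g_w$, for random $w$, with the uniform forecast, which has variance at least $1/3$. A predictor would then give an efficient test satisfying (2).

Map each given example $(x,y)$ to $(x,\Lambda(y)+\sigma\xi)$. In the planted case the result is within distance $O(\nu+e^{-n^2/2})$ of a true example. In the uniform case it is within distance $O(1/M)$ of a simulated example. With $1/\nu=M=nkm$, the test keeps advantage $1/(4k)$ for large $n$. This contradicts the assumption. •

Here the precision is fixed before the size of the network. The case where the precision may grow polynomially with the size remains open.

## 5 Limits of the Conversion

Parities indicate that convexity is needed. We now show that the other conditions are needed as well. We assume that no circuits of polynomial size solve LPN for $\rho=1/2$ and a random $s$ with probability $1/2$.

**Theorem 5.1** *Under this assumption:*

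1. *Some convex class $F$ has an efficient noise-free on-line algorithm, but no efficient noise-tolerant algorithm learns all its members under all distributions. Thus the advice in Corollary 3.2 must depend on $P$.*
2. *Some convex class $F$ can be learned without noise under a fixed $P$, but not with noise under $P$, even with advice. Thus homogeneity cannot be omitted from Corollary 3.3.*

**Proof** For the first assertion, let $a$ range over the lists of $n^2$ labeled points of $\{0,1\}^n$. Let $s(a)$ be the first parity of maximum agreement with $a$. Instances are pairs $(a',z)$. The function $g_a$, with name $(a,s(a))$, equals $\chi_{s(a)}(z)$ if $a'=a$, and $0$ otherwise.

On the slice $a$, a member of the convex hull equals $c_a\chi_{s(a)}$, where $c_a\ge0$ and $\sum_ac_a=1$. The on-line algorithm treats each slice separately. It reads $c_a$ from the first label, predicts by Gaussian elimination when $z$ lies in the span of the earlier points, and predicts $0$ otherwise. With precision $2^{-p}\le\gamma/3$, errors above $\gamma$ occur only on slices with $c_a>\gamma$. Hence they occur in at most $(n+1)/\gamma$ trials.

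Now let $a$ consist of the first $n^2$ examples of an LPN problem with secret $s$. Then $s(a)=s$ with probability $1-o(1)$. By Lemma 4.1, further examples can be turned into noisy examples of $g_a$ under the uniform distribution on slice $a$. A noise-tolerant learner would reveal $s$ as in Corollary 4.2.

For the second assertion, the domain has two parts of probability $1/2$. The first is $\{0,1\}^n$ with the uniform distribution, and there $g_s=\chi_s$. The second consists of the triples $(r,b,i)$ with $2\le r\le2^n$, $0\le b<r$ and $0\le i\le n$, with probabilities proportional to $r^{-3}$. Read $s$ as an integer and put $s_0=1$. Let $g_s(r,b,i)=2^{-n}$ if $s\equiv b\pmod r$ and $s_i=1$, and let it be $0$ otherwise.

Let $f=\sum_sc_sg_s$. Choose $r_0$, polynomial in $n/\epsilon$, such that at least $2n/\epsilon$ primes lie below it. Polynomially many examples reveal $f$ on all triples with $r\le r_0$. A nonzero difference $s-s'$ has at most $n$ prime factors. So for each $s$ there is a modulus $r\le r_0$ for which the other members of its residue class have total weight at most $\epsilon/2$. (If $r_0>2^n$, take $r=2^n$.)

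If $c_s\ge\epsilon$, a weighted majority vote on each bit within this class yields $s$. We thus obtain a short list which contains all such $s$, and we estimate their coefficients on the first part. The omitted terms contribute squared error at most $\epsilon$. On the second part we predict from the stored values. For small $\epsilon$, this learns $F$ without noise.

With noise of variance at least $1$, each label on the second part is within distance $2^{-n}$ of pure noise. Hence all examples of $g_s$ can be simulated from LPN examples, and a noise-tolerant learner would again reveal $s$. •

## A Implementational Details

**Finite precision** We round the calibration scores to multiples of $1/M^2$ and store the forecasts without normalization. They are then exact rationals of polynomial length.

The only other inexact step is the sampling of the rounded labels seen by $T$. Each label contains an independent normal term of standard deviation at least $\alpha_1\sigma$, and $\log(1/\alpha_1)$ is polynomial. Polynomially many digits therefore suffice to sample its rounded value within distance $1/(mM^2)$.

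Together, these changes affect (4) by $O(1/M^2)$, which is absorbed by doubling $I$. The errors do not accumulate, because the analysis of a round is valid for whatever distribution $\Pi_L$ has been reached.

**Exact real labels** Suppose that we compute with real numbers and that $A$ is guaranteed to work only on exact labels. Let the values of $H$ be multiples of $1/D$, with $\log D$ polynomial. Only the test $T$ has to be changed.

Let $J=100km$. The new test draws $g'_0,\dots,g'_J$ from $\mu$ and a uniform vector $c\in[0,1/J]^J$. It forms
$$g_c=g'_0+\sum_{l=1}^J c_l(g'_l-g'_0)\in F .$$
Identify functions with their value vectors on $x_1,\dots,x_{m-1}$. Let $U$ be the affine hull of the $g'_l$, and let $y^U$ be the orthogonal projection of the first $m-1$ labels onto $U$. The test runs $A$ on the labels $(y^U+g_c)/2$. It accepts if the prediction is within $2\gamma$ of $(y_m+g_c(x_m))/2$.

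The bound $a_{k+1}=O(1/u)$ holds as before. It remains to check $a_1\ge7/10$. In that experiment the labels are $f+\eta$, and all entries of $\eta$ are at most $2^{-p}$ in absolute value, except with exponentially small probability.

Among $J+2$ vectors in $\Re^{m-1}$, at most $m$ lie outside the affine hull of the others. By exchangeability, all $k$ functions that make up $f$ lie in $U$ with probability at least $0.99$. In this case $y^U-f$ is a linear combination of the $g'_l-g'_0$ and has length at most $\sqrt m\,2^{-p}$. By Cramer's rule, it has a coefficient vector $b$ with
$$\|b\|_1\le m^2(2mD)^m\,2^{-p},$$
and $b$ does not depend on $c$. For a suitable $p=O(m\log(mDu))$, this bound is below both $1/(100J)$ and $\gamma/2$.

Thus $A$ sees the exact values of $(f+g_{c+b})/2$. The vectors $c+b$ and $c$ have distributions at distance at most $J\|b\|_1\le0.01$. So $A$ predicts this function within $\gamma$ with probability at least $3/4-0.03$. Its value at $x_m$ is within $\gamma$ of $(y_m+g_c(x_m))/2$, and $a_1\ge7/10$ follows.

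For the class $H_d$ in Corollary 3.2, the number $D$ becomes $Dd$. Then $m'$ grows only polylogarithmically in $d$, so a polynomial $d\ge m'/\epsilon^2$ still exists. Theorem 3.1 and its corollaries therefore hold for exact labels as well.
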